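\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}

\title{A short proof of two-sided estimates for the time
a regenerative process takes to reach a high level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akbash, Matsak and Zakusylo bounded from both sides the error of the
exponential approximation to the time at which a regenerative process first
reaches a given level. Their theorem concerns normalized times $0<x<1$ and
cycles that have a finite moment of order $\gamma>2$ and reach the level with
probability $0<q<1/2$. We give a short self-contained proof that uses no
estimates for renewal processes. The upper bound comes from integrating the
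lower bound. The proof yields sharper inequalities, which hold for all $x>0$
and $0<q<1$ when the cycle length has a finite second moment.
\end{abstract}

\section{Introduction. Main results}

The failure time of a repairable system and the overflow time of a queue are
both first passage times of a process that starts afresh from time to time.
When a passage within one cycle is unlikely, such a time is nearly exponential,
and one wants explicit bounds for the error. They are usually obtained from
bounds for geometric sums (see \cite{Br,Ka,PR}, and \cite{AMZ,ZM} for
regenerative processes). The purpose of this article is to simplify the proof
of the main theorem of \cite{AMZ}.

We keep the setting of that paper. A cycle is a pair $(T,\xi)$ consisting of a
finite random length $T\ge0$ and a separable real process $\xi(t)$,
$0\le t<T$, with $\xi(0)=0$. The two may be dependent. The regenerative process
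$X(t)$, $t\ge0$, is obtained by running independent copies $(T_k,\xi_k)$,
$k\ge1$, of the cycle one after another. Fix a level $u>0$ and put
\[
A_u=\Big\{\sup_{0\le t<T}\xi(t)\ge u\Big\},\qquad
q=\Pp(A_u)\in(0,1),\qquad q^*=-\ln(1-q).
\]
On $A_u$, let $\chi=\inf\{t\in[0,T):\xi(t)\ge u\}$. Write $\bar A_u$ for the
complement of $A_u$, and
\[
m_r=\E T^r,\qquad m_r^-=\E(T^r\mid\bar A_u),\qquad
\hat m_1^+=\E(\chi\mid A_u).
\]
Throughout, it is understood that the level is actually reached on $A_u$, so
that $\chi\le T$, and that $m_1^->0$. Both conventions are implicit in
\cite{AMZ}, since the ratio $\hat m_1^+/m_1^-$ is undefined without them.
The quantity to be estimated is
\[
\Delta_X(x)=\Pp\Big(\mathfrak T_X(u)>\frac{x m_1^-}{q^*}\Big)-e^{-x},
\qquad\text{where}\quad \mathfrak T_X(u)=\inf\{t\ge0:X(t)\ge u\}.
\]
We use the abbreviations
\[
a=\frac{\hat m_1^+}{m_1^-},\qquad
a_x=\E\Big(\min\Big\{\frac{\chi}{m_1^-},\frac{x}{q^*}\Big\}\Bigm|A_u\Big)\le a,
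\qquad b=\frac{m_2^-}{(m_1^-)^2}\ge1 .
\]

In this notation, Theorem 1 of \cite{AMZ} reads as follows.

\begin{thm}[Akbash, Matsak, Zakusylo]\label{t1}
Suppose that $m_\gamma<\infty$ for some $\gamma>2$, that $0<q<1/2$ and that
$0<x<1$. Then
\begin{equation}\label{e1}
q^*e^{-x}(a-\mathbb C_0)\le\Delta_X(x)\le
q^*e^{-x}\big(a(1+2x(e-2))+\mathbb C_1+\mathbb C_2\big),
\end{equation}
where
\begin{align*}
\mathbb C_0&=b+\frac{\gamma\, m_\gamma (q^*)^{\gamma-2}(1+q)}
{(\gamma-1)x^{\gamma-1}(m_1^-)^\gamma},\\
\mathbb C_1&=(2x(e-2)+1)\,
\frac{m_\gamma(q^*)^{\gamma-1}(1+q)}{(m_1^-)^\gamma x^{\gamma-1}},\\
\mathbb C_2&=(e-2)\big((2b+1)(x+(b-1)q^*)+2bx-2x+q^*\big).
\end{align*}
\end{thm}

We derive it from a stronger estimate with simpler constants.

\begin{thm}\label{t2}
Suppose that $m_2<\infty$ and $0<q<1$. Then for every $x>0$
\begin{equation}\label{e2}
q^*e^{-x}(a_x-b)\le\Delta_X(x)\le q^*(1-e^{-x})\Big(\frac{a_x}{x}+b\Big).
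\end{equation}
\end{thm}

\begin{rem}\label{r1}
The proof in \cite{AMZ} expresses $\Delta_X$ through the generating function of
a delayed renewal counting process. It expands this function to first order for
the lower bound and to second order for the upper bound. It then needs three
estimates quoted from other works: Lorden's upper bound \cite{Lo} for the
renewal function, a lower bound for that function, and a bound for the second
moment of the counting process. Each must be applied with the delay $\chi$
present.

None of the three is used below. We work only with the tail of a geometric sum
without delay. Its lower bound follows from Jensen's inequality and the lack of
memory of the geometric distribution. One integration turns the lower bound into
the upper bound, which removes the whole second-order calculation. The delay is
added at the end by a substitution.
\end{rem}

\begin{cor}\label{c1}
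Suppose that the law of $T$ does not depend on $u$, that $0<m_2<\infty$, and
that $0<q(u)\to0$ as $u\to\infty$. Then for each fixed $x>0$, as $u\to\infty$,
\begin{equation}\label{e3}
q^*e^{-x}\Big(a-\frac{m_2}{m_1^2}+o(1)\Big)\le\Delta_X(x)\le
q^*(1-e^{-x})\Big(\frac ax+\frac{m_2}{m_1^2}+o(1)\Big).
\end{equation}
\end{cor}

For $0<x<1$ this contains Corollary 1 of \cite{AMZ} (see inequality
\eqref{e12} below), which therefore needs no moment beyond the second.

Section 2 contains the two lemmas on geometric sums, together with an account of
the ideas borrowed from earlier work. The theorems and the corollary are proved
in Section 3. Section 4 gives two brief examples.

\section{Two lemmas for geometric sums}

Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent identically distributed
non-negative random variables with $\E\zeta=1$ and $\E\zeta^2=b<\infty$. Let $N$
be independent of them, with $\Pp(N=n)=q(1-q)^n$ for $n\ge0$, where $0<q<1$. Put
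\[
S_0=0,\qquad S_n=\zeta_1+\dots+\zeta_n,\qquad W=S_N,\qquad R(s)=\Pp(W>s).
\]
The function $R$ is positive and non-increasing, and $R(s)=1$ for $s<0$.

Such sums are studied in detail in \cite{Br,Ka}. Inequality \eqref{e4} below is
Brown's observation \cite{Br} that $W$ is ``new worse than used'', and its
integrated form \eqref{e8} is a standard consequence in reliability theory
\cite{BP}. The bound of Lemma \ref{l1} is not new: it is what Jensen's and
Lorden's inequalities give together (compare \cite{Br,Ka,AMZ}). The averaging
over two variables at the end of its proof is the device by which Carlsson and
Nerman \cite{CN} proved Lorden's inequality. Our contribution is to apply that
device directly to $-\ln R$, and to obtain the upper bound from the lower one.

Both lemmas rest on the inequality
\begin{equation}\label{e4}
R(s+t)\ge R(s)R(t),\qquad s,t\in\mathbb R .
\end{equation}
If $s<0$ or $t<0$, it follows from monotonicity. For $s,t\ge0$, the event
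$\{W>s\}$ is the disjoint union of the events
$B_n=\{N\ge n,\ S_{n-1}\le s<S_n\}$, $n\ge1$. Since $N$ has no memory, the
remainder $W-S_n$ has, given $B_n$, the same law as $W$. Hence
\[
R(s+t)\ge\sum_{n\ge1}\Pp(B_n,\ W-S_n>t)=R(s)R(t).
\]

\begin{lem}\label{l1}
For every $t\ge0$ we have $R(t)\ge e^{-q^*(t+b)}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{l1}]
Put $L=-\ln R$. This function is finite and non-decreasing, vanishes on
$(-\infty,0)$, and is subadditive by \eqref{e4}. For $s\ge0$, splitting off the
first summand of $W$ gives $R(s)=(1-q)\E R(s-\zeta)$. By Jensen's inequality,
\begin{equation}\label{e5}
L(s)-\E L(s-\zeta)\le q^*,\qquad s\ge0 .
\end{equation}
Let $Y$ and $Y'$ be independent, each with density $\Pp(\zeta>y)$, $y>0$, and
hence with mean $b/2$. Integrating \eqref{e5} over $[0,t]$, we find that for
all $t\ge0$
\begin{equation}\label{e6}
\E L(t-Y)=\E\int_{t-\zeta}^{t}L(s)\,ds
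=\E\int_0^t\big(L(s)-L(s-\zeta)\big)\,ds\le q^*t .
\end{equation}
The first equality is Fubini's theorem, and the second holds because $L=0$ on
$(-\infty,0)$. Now use subadditivity, and apply \eqref{e6} conditionally on $Y'$
in the first term and on $Y$ in the second:
\[
L(t)\le\E L(t+Y'-Y)+\E L(Y-Y')\le q^*(t+\E Y')+q^*\E Y=q^*(t+b).\qedhere
\]
\end{proof}

\begin{lem}\label{l2}
For every $t\ge0$ we have $R(t)\le e^{-q^*t}+q^*b\,(1-e^{-q^*t})$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{l2}]
Integration of \eqref{e4} over $s\ge0$ gives
\begin{equation}\label{e8}
R(t)\,\E W\le\int_t^\infty R(s)\,ds=\E W-\int_0^tR(s)\,ds .
\end{equation}
Here $1/\E W=q/(1-q)=e^{q^*}-1\ge q^*$. Therefore, by Lemma \ref{l1},
\[
1-R(t)\ge q^*\int_0^tR(s)\,ds\ge e^{-q^*b}(1-e^{-q^*t})
\ge(1-q^*b)(1-e^{-q^*t}).\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{t1} and \ref{t2}}

\begin{proof}[Proof of Theorem \ref{t2}]
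Let $\zeta$ have the law of $T/m_1^-$ given $\bar A_u$, so that $\E\zeta=1$ and
$\E\zeta^2=b$, and let $W$ be the corresponding geometric sum. Let $D$ be
independent of $W$, with the law of $\chi/m_1^-$ given $A_u$.

With probability $q(1-q)^n$, the level is first reached in cycle $n+1$. This
event imposes one condition on each of the first $n+1$ cycles separately. Given
the event, these cycles therefore remain independent, the first $n$ conditioned
on $\bar A_u$ and the last on $A_u$. So $\mathfrak T_X(u)/m_1^-$ has the law of
$W+D$, and
\begin{equation}\label{e9}
\Delta_X(x)=\E R(t-D)-e^{-x},\qquad t=x/q^* .
\end{equation}
Put $Z=\min(D,t)$, so that $\E Z=a_x$ and $0\le q^*Z\le x$. We have
\begin{equation}\label{e10}
e^{-x}e^{q^*(Z-b)}\le R(t-D)\le e^{-x}e^{q^*Z}+q^*b\,(1-e^{-x}).
\end{equation}
For $D\le t$ this follows from Lemmas \ref{l1} and \ref{l2} at the point $t-D$.
For $D>t$ it holds because $R(t-D)=1$ and $q^*Z=x$.

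On the left of \eqref{e10} use the tangent bound $e^y\ge1+y$. On the right use
the chord bound $e^y\le1+y(e^x-1)/x$, valid for $0\le y\le x$. The result is
\[
q^*e^{-x}(Z-b)\le R(t-D)-e^{-x}\le q^*(1-e^{-x})\Big(\frac Zx+b\Big).
\]
Taking expectations gives \eqref{e2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Only the constants have to be compared. Since $\chi\le T$ on $A_u$, we have
$\E D^\gamma\le m_\gamma/(q(m_1^-)^\gamma)$. Also $q^*\le q(1+q)$ for $q<1/2$.
Hence
\[
a-a_x=\E(D-t)^+\le\frac{\E D^\gamma}{t^{\gamma-1}}
\le\frac{m_\gamma(q^*)^{\gamma-2}(1+q)}{x^{\gamma-1}(m_1^-)^\gamma}
\le\mathbb C_0-b ,
\]
and the lower bound in \eqref{e2} implies the lower bound in \eqref{e1}.

For $0<x<1$ the exponential series gives
\begin{equation}\label{e12}
\frac{e^x-1}{x}\le1+(e-2)x\le e-1\le3(e-2).
\end{equation}
So the upper bound in \eqref{e2} yields
\[
\Delta_X(x)\le q^*e^{-x}\,\frac{e^x-1}{x}\,(a+bx)
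\le q^*e^{-x}\big(a(1+x(e-2))+3(e-2)bx\big).
\]
This implies the upper bound in \eqref{e1}, because $\mathbb C_1\ge0$ and,
as $b\ge1$,
\[
\mathbb C_2=(e-2)\big((4b-1)x+b(2b-1)q^*\big)\ge3(e-2)bx .\qedhere
\]
\end{proof}

\begin{rem}\label{r2}
The term $\mathbb C_1$ can thus be deleted from \eqref{e1}. This also settles a
small point in \cite{AMZ}. Estimates (19) and (21) there produce the term that
leads to $\mathbb C_1$ without the factor $q^*$ that it carries in their
inequality (16). The proof above shows that the theorem is nevertheless true as
stated.
\end{rem}

\begin{proof}[Proof of Corollary \ref{c1}]
Since $T^2$ is integrable and $q\to0$, we have $\E(T^r;A_u)\to0$ for $r=1,2$.
Thus $m_r^-\to m_r$ and $b\to m_2/m_1^2$. Moreover $q^*/q\to1$, so
\[
0\le a-a_x\le\frac{\E(D^2;\,D>t)}{t}
\le\frac{q^*}{qx(m_1^-)^2}\,\E\Big(T^2;\ T>\frac{xm_1^-}{q^*}\Big)\to0 .
\]
Now \eqref{e3} follows from \eqref{e2}.
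\end{proof}

\section{Examples}

\noindent\textit{Example 1. The $M/G/1$ queue.}
Let $X(t)$ be the number of customers in an initially empty $M/G/1$ system with
arrival rate $\lambda$ and service time $\eta$. Assume that
$0<\rho=\lambda\E\eta<1$ and $\E\eta^2<\infty$. A cycle is an idle period
followed by a busy period, and its moments are given by the classical formulas
(recalled in \cite[(30)]{AMZ})
\[
m_1=\frac1{\lambda(1-\rho)},\qquad
m_2=\frac{2}{\lambda^2(1-\rho)}+\frac{\E\eta^2}{(1-\rho)^3}.
\]
The maximum over a cycle is finite but unbounded, so $0<q(u)\to0$. Hence
\eqref{e3} holds for each $x>0$, with
\[
\frac{m_2}{m_1^2}=2(1-\rho)+\frac{\lambda^2\E\eta^2}{1-\rho}.
\]
The corresponding estimate in \cite[Statement 1]{AMZ} assumes $\E\eta^3<\infty$
and $x<1$.

\medskip
\noindent\textit{Example 2. Cycles of constant length.}
Let $T=1$. With probability $1-q$ let $\xi$ stay at $0$, and otherwise let it
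jump from $0$ to $u$ at time $1/2$. Then $\mathfrak T_X(u)$ has the law of
$N+1/2$, and $b=1$. At the points $x=q^*(n+1/2)$, $n=0,1,\dots$, we have
$a_x=1/2$ and
\[
\Delta_X(x)=(1-q)^{n+1}-e^{-x}=e^{-x}\big(e^{-q^*/2}-1\big)
=q^*e^{-x}\big(a_x-b+O(q^*)\big).
\]
Letting $q\to0$ shows that the coefficient of $b$ in the lower bound of
\eqref{e2} cannot be reduced.

\end{document}
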